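\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb}

\title{Convergence of Elastic Basis Pursuit\\ via Its Least Productive Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signals such as those of diffusion-weighted MRI can be modelled as nonnegative
mixtures of kernels from a continuous family. Zheng, Pestilli and Rokem [1]
introduced \emph{elastic basis pursuit} (EBP) to fit such mixtures. Their main
theorem bounds its objective gap after $m$ iterations by $C/\sqrt m$, with $C$
explicit. The usual analysis of such greedy methods ties the progress of every
iteration to the current gap, and then solves or sums the resulting recurrence.
Here we prove the theorem, with the same constant, by examining only the
iteration that lowers the loss least. The proof is one paragraph with one
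displayed inequality. It compares EBP with an arbitrary mixture, optimal or
not. Its ingredients are classical, and the simplification consists in removing
the recurrence.
\end{abstract}

\section{Introduction}

A common task in signal analysis is to explain observations $(x_j,y_j)$,
$j=1,\dots,n$, by a model
\begin{equation}\label{model}
y_j=\sum_{i=1}^K w_i f_{\theta_i}(x_j)+\epsilon_j,\qquad w_i\ge0,\quad\theta_i\in\Theta .
\end{equation}
The kernel family $\{f_\theta\}$ is given and $\epsilon_j$ is noise. The
weights, the parameters and their number $K$ must all be learned. In
diffusion-weighted MRI, for instance, each kernel is the signal of one bundle
of nerve fibers. This paper concerns how fast a greedy least-squares fit of
\eqref{model} approaches the best possible fit.

\subsection{Convergence proofs - existing approaches}

EBP extends the Lawson--Hanson method [2] for nonnegative least squares (NNLS)
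to a continuum of kernels. The analysis in [1] follows the largest correlation
$\rho^{(k)}$ between the $k$th residual and a normalized kernel. One
proposition bounds the gap in terms of $\rho^{(k)}$, another bounds the
progress in terms of $\rho^{(k)}$, and the two are combined along the path.
This outline is sound. The supplement to the arXiv version, however, does not
derive the explicit constant, and its last step infers polynomial decay of
$\rho^{(k)}$ from square summability alone. We use no result of [1].

The same plan is standard in greedy approximation. DeVore and Temlyakov [3]
used it for the orthogonal greedy algorithm, and Temlyakov [4] allowed inexact
oracles. The closest argument to ours is that of Barron, Cohen, Dahmen and
DeVore [5, Theorem 2.3], who compare the algorithm with an arbitrary competitor.
They show that the excess loss $e_k$, while positive, obeys
\begin{equation}\label{recurrence}
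e_{k+1}\le e_k(1-e_k/M)
\end{equation}
for a constant $M$, and deduce $e_m\le M/m$ by induction. Their argument
carries over to EBP. A geometric mean with $e_m\le e_0$, as in [6, Lemma 2.2],
then gives the theorem of [1]. This is the simplest complete proof that we know
how to extract from the literature.

For nonnegative weights, Locatello et al.\ [7] prove an $O(1/m)$ rate for a
fully corrective pursuit that is essentially EBP with a general smooth convex
loss. Their constant involves the atomic norms of the iterates. A recent
pursuit method for continuous dictionaries [8] is analyzed within the framework
of [4].

\subsection{Energy increments}

A bounded quantity that keeps decreasing must, at some step, decrease by very
little. This is the principle of the energy increment proof of Szemer\'edi's
regularity lemma, which Lov\'asz and Szegedy [9] formulated in Hilbert space.
It is also how one finds a point with small gradient along a run of gradient
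descent [10]. We borrow this principle. The other idea we borrow is that the
residual need only be orthogonal to the current fit. Petrova [11] built an
algorithm on this observation, and Dereventsov and Temlyakov [12] a general
theory.

\section{Elastic Basis Pursuit}

We recall the reduction to unpenalized least squares and the algorithm, both
from [1], and then state the results.

\subsection{Regularization}

The $L_1$-type penalty $\lambda(c-\|w\|_1)^2$, with $\lambda>0$ and $c\ge0$,
becomes part of the squared error if one appends the coordinate $c\sqrt\lambda$
to the data and the coordinate $\sqrt\lambda$ to each vector of kernel values.
Without a penalty, nothing is appended. From now on $y,f_\theta\in\mathbb R^d$
denote the resulting vectors, which carry tildes in [1]. The oracle condition
below divides by $\|f_\theta\|$, so the kernels are understood to be nonzero.

A \emph{model} $(w,\boldsymbol\theta)$ is a finite list of weights $w_i\ge0$
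and parameters $\theta_i\in\Theta$. We associate with it
\begin{equation}\label{B}
q=\sum_i w_if_{\theta_i},\qquad B=2\sum_i w_i\|f_{\theta_i}\|.
\end{equation}
Its \emph{fit} is $q$, its \emph{residual} is $y-q$ and its \emph{loss} is
$\|y-q\|^2$. It is \emph{saturated} if no model has smaller loss.

\subsection{From one fit to the next}\label{s:alg}

EBP starts from the NNLS fit on a finite active set of parameters, with
residual $r^{(0)}$. It passes from $r=r^{(k)}$ to $r^{(k+1)}$ in three steps.
\begin{enumerate}
\item An oracle supplies a parameter $\tau(r)$, which joins the active set. For
a fixed $\alpha\in(0,1]$, it satisfies
\begin{equation}\label{oracle}
\frac{\langle r,f_{\tau(r)}\rangle}{\|f_{\tau(r)}\|}\ \ge\
\alpha\,\frac{\langle r,f_\theta\rangle}{\|f_\theta\|}
\qquad\text{for all }\theta\in\Theta .
\end{equation}
\item The loss is minimized over all nonnegative weights on the active set.
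\item Parameters of weight zero are discarded, which leaves the fit unchanged.
\end{enumerate}
The loss never increases, because step 2 may keep the old weights.

\subsection{Convergence Results}

\emph{(All proofs are given in Section \ref{s:supp}.)}

The regularity assumptions of [1] serve only to ensure that a best model
exists.

\medskip\noindent\textbf{Proposition 1}
\emph{Let $\Theta$ be compact and $\theta\mapsto f_\theta$ continuous. Suppose
that the penalty is imposed, or that all kernels have nonnegative entries. Then
there is a saturated model with at most $d$ components.}
\medskip

The rate itself needs none of these assumptions. Some iteration gains no more
than the average. At that iteration no kernel can have a large positive
correlation with the residual, so no model with small $B$ can fit much better.

\medskip\noindent\textbf{Proposition 2}
\emph{For every $m\ge1$ and every model, with $q$ and $B$ as in \eqref{B},}
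\[
\|r^{(m)}\|^2-\|y-q\|^2\ \le\ \frac{Bt}{\alpha},
\qquad\text{where }\ t=\sqrt{\frac{\|r^{(0)}\|^2-\|r^{(m)}\|^2}{m}} .
\]

Specializing to saturated models gives the main theorem of Zheng, Pestilli and
Rokem [1, Proposition 4].

\medskip\noindent\textbf{Proposition 3}
\emph{Suppose that a saturated model exists, as it does in the setting of
Proposition 1. Let $r^*$ be its residual, and let $B_{\min}$ be the infimum of
$B$ over saturated models. For every $m\ge1$,}
\[
\|r^{(m)}\|^2-\|r^*\|^2\ \le\
\frac{B_{\min}\sqrt{\|r^{(0)}\|^2-\|r^*\|^2}}{\alpha\sqrt m}.
\]

\section{Comparison and Discussion}

The argument of [5] runs from the gap to the progress: a large gap forces a
large correlation, which forces a large gain. The gap changes at every step, so
it has to be tracked. One sets aside the case of a nonpositive gap, divides by
the size of the competitor and squares to reach \eqref{recurrence}. One then
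checks an initial condition and solves the recurrence. To obtain Proposition 3,
one must also interpolate with the trivial bound.

Our argument runs from the progress to the gap, and runs once. The iteration is
chosen from the observed losses before any competitor is named, and its
residual then bounds the loss of every model from below. None of the steps just
listed occurs. Nor do we need the sequence $\rho^{(k)}$, or the auxiliary
convex function of two weight vectors used in the supplement of [1].

The known proofs are already short, and the saving is correspondingly modest.
The two squares that we expand carry the content of Propositions 2 and 3 of [1]
at a single index. Compared with those propositions, proved as economically as
possible and then summed, we save only a few lines. We claim neither a new
mechanism nor a new rate. The recurrence also gives more than the theorem
asserts, namely the rate $1/m$, and Section \ref{s:ext} shows how to recover
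this from our proof.

\section{Conclusions}

The convergence theorem for EBP, with its explicit constant, inexact oracle,
pruning and arbitrary NNLS initialization, can be read off from one iteration.
The refit enters only through two properties: its result cannot be improved by
rescaling, and it does at least as well as adding the new kernel to the old fit.

\subsubsection*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[1] Zheng CY, Pestilli F, Rokem A (2014). Deconvolution of high dimensional
mixtures via boosting, with application to diffusion-weighted MRI of human
brain. {\it NIPS}. arXiv:1409.7134.

[2] Lawson CL, Hanson RJ (1974). {\it Solving Least Squares Problems}.
Prentice-Hall.

[3] DeVore RA, Temlyakov VN (1996). Some remarks on greedy algorithms.
{\it Adv Comput Math} 5:173--187.

[4] Temlyakov VN (2000). Weak greedy algorithms. {\it Adv Comput Math}
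12:213--227.

[5] Barron AR, Cohen A, Dahmen W, DeVore RA (2008). Approximation and learning
by greedy algorithms. {\it Ann Statist} 36:64--94.

[6] Temlyakov VN (2023). On the rate of convergence of greedy algorithms.
arXiv:2304.06423.

[7] Locatello F, Tschannen M, R\"atsch G, Jaggi M (2017). Greedy algorithms for
cone constrained optimization with convergence guarantees. {\it NIPS}.
arXiv:1705.11041.

[8] Janssen N, Schaller M, Rosenhahn B (2026). Beyond the grid: continuous
dictionary pursuit for interpretable signal decomposition. arXiv:2611.09163.

[9] Lov\'asz L, Szegedy B (2007). Szemer\'edi's lemma for the analyst.
{\it Geom Funct Anal} 17:252--270.

[10] Nesterov Y (2004). {\it Introductory Lectures on Convex Optimization}.
Kluwer.

[11] Petrova G (2015). Rescaled pure greedy algorithm for Hilbert and Banach
spaces. arXiv:1505.03604.

[12] Dereventsov AV, Temlyakov VN (2018). A unified way of analyzing some
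greedy algorithms. arXiv:1801.06198.

[13] Rockafellar RT (1970). {\it Convex Analysis}. Princeton University Press.
\par}

\section{Supplemental Material}\label{s:supp}

\subsection{Proof of the rate}

\noindent\textbf{Proof of Proposition 2.}
The first $m$ iterations lower the loss by $t^2$ on average, so the least
productive of them lowers it by at most $t^2$. Let $p$ and $r=y-p$ be the fit
and residual at its start, and let $u=f_{\tau(r)}/\|f_{\tau(r)}\|$. Then
$\langle r,u\rangle\le t$, since otherwise the fit $p+\langle r,u\rangle u$
would be available in step 2 and would gain $\langle r,u\rangle^2>t^2$. By
\eqref{oracle}, $\langle r,f_\theta\rangle\le t\|f_\theta\|/\alpha$ for all
$\theta$. Also $\langle r,p\rangle=0$, because $p$ is an NNLS fit and so $s=1$
minimizes $\|y-sp\|^2$ over $s\ge0$. Hence
\begin{equation}\label{key}
\|y-q\|^2=\|r+(p-q)\|^2\ \ge\ \|r\|^2-2\langle r,q\rangle\ \ge\ \|r\|^2-Bt/\alpha ,
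\end{equation}
and $\|r\|\ge\|r^{(m)}\|$ since the loss never increases. $\Box$

\medskip\noindent\textbf{Proof of Proposition 3.}
Apply Proposition 2 to a saturated model, bound $t$ using
$\|r^{(m)}\|\ge\|r^*\|$, and take the infimum over saturated models. $\Box$

\subsection{Existence of a saturated model}

This standard argument is independent of the rate, and is included for
completeness. It uses two consequences of Carath\'eodory's theorem
[13, Section 17]. In $\mathbb R^d$, the convex hull of a compact set is
compact, and a nonnegative combination of vectors is a nonnegative combination
of at most $d$ of them.

\medskip\noindent\textbf{Proof of Proposition 1.}
The convex hull $D$ of the kernels is compact. It does not contain $0$: with
the penalty its points have last coordinate $\sqrt\lambda$, and with
nonnegative kernels they have positive coordinate sum. The fits of models are
exactly the vectors $sz$ with $s\ge0$ and $z\in D$. A fit at least as good as
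$0$ has norm at most $2\|y\|$, and therefore has
$s\le S=2\|y\|/\min_{z\in D}\|z\|$. So a minimizer of $\|y-sz\|^2$ on the
compact set $[0,S]\times D$ gives an optimal fit, which can be written with at
most $d$ kernels. $\Box$

\subsection{Extensions}\label{s:ext}

Neither of the following remarks is needed for Proposition 3.

\medskip\noindent\textbf{Stochastic oracles.}
It is remarked in [1] that the oracle may be allowed to fail at random. Suppose
that \eqref{oracle} holds in $N\ge1$ of the first $m$ iterations. The others
cannot raise the loss, so these $N$ iterations together gain at most
$\|r^{(0)}\|^2-\|r^{(m)}\|^2$. Choosing the least productive of them proves
Propositions 2 and 3, on every such run, with $N$ in place of $m$ in the
denominators. If each call succeeds with probability at least $\eta$ given the
past, then $N$ stochastically dominates a $\mathrm{Binomial}(m,\eta)$ variable.

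\medskip\noindent\textbf{The classical rate.}
Put $e_k=\|r^{(k)}\|^2-\|r^*\|^2$ and $\beta=B_{\min}/\alpha$, and suppose
$e_m>0$. The derivation of \eqref{key} applies to any iteration when $t^2$ is
replaced by the gain of that iteration. Thus
$0<e_k\le\beta\sqrt{e_k-e_{k+1}}$ for $k<m$, which is \eqref{recurrence} with
$M=\beta^2$. The usual passage to reciprocals (see [6, Lemma 2.1]) gives
\[
\frac1{e_{k+1}}-\frac1{e_k}\ \ge\ \frac{e_k-e_{k+1}}{e_k^2}\ \ge\ \frac1{\beta^2},
\qquad\text{so}\qquad
\frac1{e_m}\ \ge\ \frac1{e_0}+\frac m{\beta^2}\ \ge\ \frac2\beta\sqrt{\frac m{e_0}} .
\]
This yields $e_m\le\beta^2/m$, the analogue for EBP of [5, Theorem 2.3]. It
also shows that the constant in Proposition 3 can be halved.

\end{document}
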